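# Consistency Boundaries of the Ridge-type Test-based Criterion for Selection of Variables in Two-group Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

The test-based criterion of Fujikoshi and Sakurai has a ridge-type version, which can be computed when the dimension $p$ exceeds the sample size $n$. We ask which variables it selects. We assume two normal groups of comparable sizes, a common covariance matrix with eigenvalues bounded away from zero and infinity, a bounded Mahalanobis distance, and $n/K\le p\le n^K$ for a constant $K$. The criterion is shown to behave like thresholding of an explicit normal vector, even at $p=n$. For a bounded number of true variables with coefficients bounded away from zero, we give necessary and sufficient conditions on the constant term $d$ for consistency under all such covariance matrices. A suitable $d$ exists if and only if $\limsup p/n\le 1$. For a spherical covariance matrix the BIC-type choice $d=\log n$ behaves in the opposite way: it fails when the finite limit of $p/n$ is below an explicit number between 2 and 3, and is consistent when the limit is above it.

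*AMS subject classification:* primary 62H30; secondary 62H12

*Key Words and Phrases:* Consistency, Discriminant analysis, Gaussian approximation, Ridge-type estimator, Selection of variables, Test-based criterion.

## 1. Introduction

We consider the problem of finding the variables with nonzero coefficients in the linear discriminant function of two normal populations. Following Nishii et al. (1988), Fujikoshi and Sakurai (2018) studied a criterion $\mathrm{TC}_d$ that keeps a variable when the likelihood ratio statistic for deleting it from the full model exceeds $d$. They gave sufficient conditions for its consistency when $p$ is proportional to, and smaller than, $n$. Such kick-one-out methods have since been developed for canonical discriminant analysis by Oda et al. (2020) and for multivariate regression by Bai et al. (2023). These results also require $\lim p/n<1$.

For $p>n-2$, Fujikoshi and Sakurai (2018, Section 5) replaced the sample covariance matrix by the ridge-type estimator used by Kubokawa and Srivastava (2012), and ran a simulation with $\Sigma=I_p$. The choice $d=\log n$, which did badly at $p=n/2$ without the ridge, also did badly for $p$ slightly above $n$. Yet it found the true model in 95% of the replications at $(n,p)=(100,300)$. They suggested that $d=\log n$ and $d=\sqrt n$ are consistent when $p$ and $n$ are "separated". We know of no theory for this criterion, and in particular no study of what it selects when the variables are correlated.

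We answer this question under normality and the boundedness assumptions A1–A3 of Section 3.

- The criterion estimates the support of $(\Sigma+\tau I_p)^{-1}(\mu^{(1)}-\mu^{(2)})$ for an explicit $\tau$. If $p/n$ stays above $1+\epsilon$, there is a covariance matrix for which every threshold fails, including data-dependent ones.
- If $p\le n+o(n)$, we determine exactly which $d$ are consistent for all covariance matrices. For $d=\sqrt n$, the difference $|p-n|$ must exceed about $2\sqrt n\log n$, and $p$ may exceed $n$ only by $o(n^{3/4})$. The choice $d=n^{2/3}$ works throughout $p\le n+o(n^{5/6})$, including $p=n$.
- If $\Sigma$ is spherical, $d=\log n$ has a sharp boundary at a ratio $p/n$ between 2 and 3. Even $d=2$ is consistent when $p$ is slightly above $n\log n$, as long as $p=o(n^2)$.

Several ingredients are due to others. The bias of ridge regression for $p>n$ was discussed by Shao and Deng (2012). The effective ridge parameter $\tau$ is familiar from work on prediction and misclassification errors; see Dobriban and Wager (2018), Wang and Jiang (2018) and Hastie et al. (2022). The closest distributional result is that of Han and Xu (2023), who approximate ridge regression by a Gaussian sequence model for Lipschitz functionals. Their error bound is larger than a single noise coordinate, and they allow a vanishing ridge only when $p/n$ stays above one. The local laws of Knowles and Yin (2017) keep the spectral parameter away from zero, whereas ours is of order $1/n$. We need the law of the largest noise coordinate, also at $p=n$, and so we prove the required estimates directly. The proofs use Gaussian integration by parts as in Haff (1979), moment recursions as in He et al. (2018), and the comparison method of Chernozhukov et al. (2015, 2017).

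Section 2 defines the criterion. Section 3 treats general covariance matrices and Section 4 the spherical case. Section 5 compares our formula with the published simulation, and Section 6 concludes. The proofs are collected in the Appendix.

## 2. Ridge-type Test-based Criterion

Take independent samples of sizes $n_1$ and $n_2$ from $\mathrm N_p(\mu^{(1)},\Sigma)$ and $\mathrm N_p(\mu^{(2)},\Sigma)$. Let $\bar y^{(1)},\bar y^{(2)}$ be the sample means and $S$ the pooled covariance matrix. Put
$$n=n_1+n_2,\quad m=n-2,\quad g^2=n_1n_2/n,$$
$$\delta=\mu^{(1)}-\mu^{(2)},\quad \beta=\Sigma^{-1}\delta,\quad \Delta^2=\delta'\Sigma^{-1}\delta .$$
The true model is $j_*=\{i:\beta_i\ne0\}$, and $p_*$ is its size. The matrix $W=mS\sim \mathrm W_p(m,\Sigma)$ and the vector $u=g(\bar y^{(1)}-\bar y^{(2)})\sim\mathrm N_p(g\delta,\Sigma)$ are independent.

The ridge-type estimator is
$$\hat\Sigma_\lambda=n^{-1}(W+\lambda I_p),\qquad \lambda=(np)^{-1}\operatorname{tr}W .$$
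Let $D$ be the sample Mahalanobis distance based on $\hat\Sigma_\lambda$. Let $D_{(-i)}$ be the distance without the $i$th variable, based on the corresponding submatrix of $\hat\Sigma_\lambda$. Thus the same $\lambda$ is used in both. For a nonrandom $d>0$, which may depend on $n$ and $p$, the criterion is
$$\mathrm{TC}_d=\{i:\mathrm T_{d,i}>0\},\qquad \mathrm T_{d,i}=n\log\left\{1+\frac{g^2(D^2-D_{(-i)}^2)}{m+g^2D_{(-i)}^2}\right\}-d .$$
In this paper $\mathrm{TC}_d$ always means this ridge-type version.

With $\hat G=(W+\lambda I_p)^{-1}$, we have $g^2D^2=nu'\hat Gu$ and $g^2(D^2-D^2_{(-i)})=n(\hat Gu)_i^2/\hat G_{ii}$. Hence $\mathrm T_{d,i}=-n\log(1-r_i^2)-d$ and
$$\mathrm{TC}_d=\{i:|r_i|>t\},\qquad r_i=\frac{(\hat Gu)_i}{\{\hat G_{ii}(m/n+u'\hat Gu)\}^{1/2}},\qquad t=(1-e^{-d/n})^{1/2}. \tag{2.1}$$

Next we define a normal counterpart of $(r_1,\dots,r_p)$. Let $\lambda_0=\mathrm E(\lambda)=m(np)^{-1}\operatorname{tr}\Sigma$, and let $\tau$ be the unique positive root of
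$$m-\lambda_0/\tau=\operatorname{tr}\{\Sigma(\Sigma+\tau I_p)^{-1}\}. \tag{2.2}$$
Put
$$R=(\Sigma+\tau I_p)^{-1},\quad Q=R\Sigma R,\quad \rho=m-\operatorname{tr}\Sigma Q,$$
$$\Psi=\rho^{-1}\{(m+g^2\delta'Q\delta)Q+g^2Q\delta\delta'Q\}.$$
We shall see that $\rho>0$. For $U\sim\mathrm N_p(gR\delta,\Psi)$, define
$$Y_i=\frac{U_i}{\{R_{ii}(m+g^2\delta'R\delta)\}^{1/2}},\qquad \theta_i=\mathrm E(Y_i). \tag{2.3}$$
The separation of $p$ and $n$ is measured by
$$q=\{(p-n)^2+4n\}^{1/2}.$$

## 3. Consistency of $\mathrm{TC}_d$ under High-dimensional Framework

All limits are taken as $n\to\infty$. In the following assumptions $K>1$ is a constant, and the other quantities may depend on $n$.

**A1** (The asymptotic framework): $n/K\le p\le n^K$, and $n_1,n_2\ge n/K$.

**A2** (The populations): the eigenvalues of $\Sigma$ lie in $[1/K,K]$, and $\Delta^2\le K$.

**A3** (The true model): $1\le p_*\le K$, and $|\beta_i|\ge1/K$ for $i\in j_*$.

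**Theorem 3.1.** *Suppose that* A1 *and* A2 *hold. Then $\operatorname{Var}(Y_i)$ is of exact order $1/q$, uniformly in $i$, and the following hold.*

(1) *Fix $\epsilon\in(0,1)$, and let $d\le n^{1-\epsilon}$. There are $C,c_0>0$, depending only on $K$ and $\epsilon$, such that for every set $j$ with at most $K$ elements,*
$$\big|P(\mathrm{TC}_d=j)-P(\{i:|Y_i|>t\}=j)\big|\le Cn^{-c_0}.$$
*The same bound holds with "$\subseteq j$" in place of "$=j$" in both probabilities.*

(2) *With probability tending to one,*
$$|r_i-\theta_i|\le n^{-1/5}|\theta_i|+q^{-1/2}\ell_i\qquad(i=1,\dots,p),$$
*where $\ell_i=\mathrm O_P(1)$ for each $i$, and $\max_i\ell_i=\mathrm O_P(\sqrt{\log n})$.*

The mean $\theta_i$ is proportional to the $i$th element of $R\delta=\beta-\tau R\beta$, rather than to $\beta_i$. The nominal ridge $\lambda/n$ in $\hat\Sigma_\lambda$ tends to zero, but $\tau$ does not when $p/n$ stays above one. The resulting bias can reverse the order of the variables.

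**Theorem 3.2.** *Suppose that* A1 *holds and $p/n\ge1+\epsilon$ for a fixed $\epsilon>0$. Let*
$$\Sigma=\operatorname{diag}\left(\begin{pmatrix}1&2\\2&5\end{pmatrix},\,MI_{p-2}\right),\qquad \delta=(1,2,0,\dots,0)', \tag{3.1}$$
*with $M=3/\epsilon$, so that $\beta=(1,0,\dots,0)'$. Then $P(|r_2|>|r_1|)\to1$. In particular,*
$$P(\mathrm{TC}_d=j_*\ \text{for some } d>0)\to0.$$

Fix a sequence $(n_1,n_2,p,d)$ satisfying A1. We call $\mathrm{TC}_d$ *universally consistent* if $P(\mathrm{TC}_d=j_*)\to1$ for every sequence $(\delta,\Sigma)$ satisfying A2 and A3 with some constant $K$. Writing $x_+=\max(x,0)$, consider the following conditions.

**B1**: $d/n\to0$.

**B2**: $qd/n-2\log n+\log\log n\to\infty$.

**B3**: $(p-n)_+^2/(nd)\to0$.

Condition B1 keeps the true variables. Conditions B2 and B3 exclude false selections caused by noise and by bias, respectively.

**Theorem 3.3.** *Suppose that* A1 *holds. Then $\mathrm{TC}_d$ is universally consistent if and only if* B1, B2 *and* B3 *hold.*

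**Corollary 3.1.** *Suppose that* A1 *holds.*

(1) *A universally consistent choice of $d$ exists if and only if $\limsup p/n\le1$. In that case $d=(p-n)_++n^{3/4}$ is one.*

(2) *For $1/2<a<1$, $\mathrm{TC}_{n^a}$ is universally consistent if and only if $(p-n)_+=\mathrm o(n^{(1+a)/2})$.*

(3) *$\mathrm{TC}_{\sqrt n}$ is universally consistent if and only if*
$$|p-n|/\sqrt n-2\log n+\log\log n\to\infty\quad\text{and}\quad (p-n)_+=\mathrm o(n^{3/4}).$$

(4) *$\mathrm{TC}_2$ and $\mathrm{TC}_{\log n}$ are never universally consistent.*

Thus $\mathrm{TC}_{\sqrt n}$ loses universal consistency in a window around $p=n$, regains it above the window, and loses it again when $p-n$ reaches the order $n^{3/4}$.

## 4. The Spherical Case

If $\Sigma=\sigma^2I_p$, then $R\delta$ and $\beta$ have the same support, and only the noise matters. Write $c=p/n$ and $\kappa=g^2\Delta^2/n$, and put
$$v(c,\kappa)=\frac{c^2+\kappa}{c(c-1)(c+\kappa)},\qquad \gamma=\min_{i\in j_*}\frac{g^2\delta_i^2}{\sigma^2(c+\kappa)} .$$
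Under A1–A3, $\gamma$ is of exact order $n^2/p$. Let $\bar\Phi$ denote the upper tail of the standard normal distribution.

**Theorem 4.1.** *Suppose that* A1–A3 *hold, $\Sigma=\sigma^2I_p$, $p/n\ge1+\epsilon$ and $d\le n^{1-\epsilon}$ for a fixed $\epsilon\in(0,1)$. If $\liminf d/\gamma>1$, then $P(\mathrm{TC}_d=j_*)\to0$. If $\limsup d/\gamma<1$, then*
$$P(\mathrm{TC}_d=j_*)-\exp\left\{-2p\,\bar\Phi\left(\sqrt{d/v(c,\kappa)}\right)\right\}\to0 .$$
*In the latter case, $\mathrm{TC}_d$ is consistent if and only if $d/v(c,\kappa)-2\log p+\log\log p\to\infty$.*

**Corollary 4.1.** *Suppose that* A1–A3 *hold and $\Sigma=\sigma^2I_p$.*

(1) *Let $p/n\to c_\infty\in(0,\infty)$ and $\kappa\to\kappa_\infty$. Let $c_*$ be the unique root in $(1,\infty)$ of*
$$c(c-1)(c+\kappa_\infty)=2(c^2+\kappa_\infty).$$
*Then $2<c_*<3$. The probability $P(\mathrm{TC}_{\log n}=j_*)$ tends to $1$ if $c_\infty>c_*$, and to $0$ if $c_\infty<c_*$.*

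(2) *$\mathrm{TC}_{\log n}$ is consistent if $3n\le p=\mathrm o(n^2/\log n)$.*

(3) *$\mathrm{TC}_{\sqrt n}$ is consistent if $(1+\epsilon)n\le p=\mathrm o(n^{3/2})$, and is not if $p/n^{3/2}\to\infty$.*

(4) *If $(1+\epsilon)n\le p=\mathrm o(n^2)$, then $\mathrm{TC}_2$ is consistent if and only if*
$$p/n-\log n-\tfrac12\log\log n\to\infty .$$

In the spherical case, therefore, adding pure noise variables can make an inconsistent criterion consistent. The reason is that $v(c,\kappa)$ decreases like $1/c$, while the maximum of the squared standardized noise grows only like $2\log p$.

## 5. Numerical Study

We compare Theorem 3.1 with Table 5.1 of Fujikoshi and Sakurai (2018). That table is based on 100 replications with $\Sigma=I_p$, $n_1=n_2$ and $\delta=(2,2,2,0,\dots,0)'$. No new simulation is made here.

In this design $Y_4,\dots,Y_p$ are independent, identically distributed, and independent of $(Y_1,Y_2,Y_3)$. So in the normal model, the probability of no false selection given no omission is
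$$\{1-2\bar\Phi(t/\sqrt{\operatorname{Var}Y_4})\}^{p-3}. \tag{5.1}$$
Its empirical counterpart is the ratio True/(True + Over) of the published rates.

**Table 5.1.** Values of (5.1), with the published ratios in parentheses

| $n$ | $p$ | $\tau$ | $\mathrm{TC}_2$ | $\mathrm{TC}_{\log n}$ | $\mathrm{TC}_{\sqrt n}$ |
|---|---|---|---|---|---|
| 30 | 40 | 0.53 | 0.00 (0.00) | 0.01 (0.00) | 0.11 (0.15) |
| 50 | 60 | 0.33 | 0.00 (0.00) | 0.01 (0.00) | 0.01 (0.00) |
| 100 | 110 | 0.19 | 0.00 (0.00) | 0.00 (0.00) | 0.00 (0.00) |
| 30 | 90 | 2.26 | 0.34 (0.34) | 0.90 (0.92) | 1.00 (1.00) |
| 50 | 150 | 2.15 | 0.15 (0.13) | 0.92 (0.92) | 1.00 (1.00) |
| 100 | 300 | 2.08 | 0.02 (0.02) | 0.94 (0.95) | 1.00 (1.00) |

We note the following points.

- The formula is close to the published ratios already at $n=30$.
- The first three rows have $|p-n|/\sqrt n<2$, well inside the window where B2 fails for $d=\sqrt n$.
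- In the last three rows $\kappa=3$, so $c_*$ solves $c^3-3c-6=0$ and is about $2.36$. The ratio $p/n=3$ lies above it, which accounts for the success of $\mathrm{TC}_{\log n}$.

## 6. Concluding Remarks

Under A1–A3, the ridge-type criterion can be made consistent for all covariance matrices exactly when $p\le n+\mathrm o(n)$. Its good performance at $p=3n$ in the earlier simulation persists asymptotically for spherical $\Sigma$, but it does not extend to general correlated variables. This limitation concerns the criterion and not the selection problem. For example, $\ell_1$-penalized methods are consistent for much larger $p$ under sparsity and irrepresentability conditions (Kolar and Liu 2015). We have not treated nonnormal populations, unbounded eigenvalues, or other choices of $\lambda$.

## Appendix: Proofs of the Theorems and Corollaries

### A1. Preliminary Lemmas

Assumptions A1 and A2 are in force, and $n$ is large. The symbols $\lesssim$ and $\asymp$ denote inequality and equality up to positive factors depending only on $K$.

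We write $\xi=\mathrm O_\prec(a)$ if $\|\xi\|_k:=(\mathrm E|\xi|^k)^{1/k}\le Cn^\epsilon a$ for all $k\ge1$ and $\epsilon>0$, with $C=C(K,k,\epsilon)$. Such bounds can be added and multiplied. They are also preserved under a maximum over polynomially many variables.

We quote two results.

**(G1)** (Davidson and Szarek 2001, Theorem II.13.) Let $Z$ be an $m\times p$ standard normal matrix. The least of its $\min(m,p)$ singular values is at least $|\sqrt p-\sqrt m|-x$ with probability at least $1-e^{-x^2/2}$.

**(G2)** (Nazarov's inequality; Chernozhukov et al. 2017, Lemma A.1, applied to $(\zeta,-\zeta)$.) Let $\zeta$ be a $p$-dimensional normal vector with all variances at least $\sigma^2$. Moving the endpoints of a rectangle $A$ by at most $\eta$ changes $P(\zeta\in A)$ by at most $C\eta\sigma^{-1}\sqrt{\log 2p}$. Here a rectangle is a product of possibly unbounded intervals.

Note that $\lambda_0\asymp1$, $\sqrt p\le q\lesssim p$ and $q\asymp|p-m|+\sqrt p$. Put $s_*=q^2/p\ge1$ and $s_1=\lambda_0+s_*$, so that $s_1\asymp s_*\lesssim q$.

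For $s\in[\lambda_0,s_1]$, define $\tau,R,Q,\rho$ as in Section 2 with $s$ in place of $\lambda_0$. We attach the subscript $s$ only when necessary. Put
$$\nu=s/\tau,\quad H=(\nu\Sigma+sI)^{-1}=R/\nu,\quad h=(\nu+s)^{-1},\quad \tilde\nu=s\operatorname{tr}H .$$
The eigenvalues of $H$ lie in $[h/K,Kh]$. Equation (2.2) gives
$$\nu+\operatorname{tr}\Sigma R=m,\qquad \nu-\tilde\nu=m-p,\qquad \rho=\nu+\tau\operatorname{tr}\Sigma R^2 . \tag{A.1}$$

**Lemma A1.** *Uniformly in $s\in[\lambda_0,s_1]$,*
$$h^{-1}+psh\asymp q\asymp\rho(1+\tau),\qquad m(1+\tau)\asymp p,\qquad hq\lesssim1+h(p-m)_+ .$$
*Further, $h_{s_1}\lesssim1/q$.*

*Proof.* We have $\tilde\nu\asymp psh$ and $\nu\tilde\nu\le Kps\lesssim q^2$. Thus
$$|m-p|\le\nu+\tilde\nu=\{(m-p)^2+4\nu\tilde\nu\}^{1/2}\lesssim q .$$
Also $s\lesssim q$ and $h^{-1}+psh\ge2\sqrt{ps}\gtrsim\sqrt p$. Hence $h^{-1}+psh\asymp q$.

Since $\nu(1+\tau)=h^{-1}$, (A.1) gives $\rho(1+\tau)\asymp h^{-1}+psh$ and $m(1+\tau)\asymp h^{-1}+p\asymp p$. The bound on $hq$ follows from $\tilde\nu\le h^{-1}+(p-m)_+$. Finally, $q^2h_{s_1}\le ps_1h_{s_1}\lesssim q$. ∎

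Write $W=X'X$ and $X=Z\Sigma^{1/2}$, with $Z$ as in (G1). Put
$$G=(W+sI)^{-1},\qquad V=GWG,\qquad N=s\operatorname{tr}(G-H).$$
By (A.1), $m-\operatorname{tr}GW=\nu+N$. For vectors $a,b$, define the differential operator
$$\mathcal D_{a,b}=\sum_{k,l}(XGb)_k(\Sigma Ha)_l\,\frac{\partial}{\partial X_{kl}} .$$

**Lemma A2.** *For nonrandom $a,b$ and a smooth function $\psi$ of $X$ which, with its gradient, has polynomial growth,*
$$\mathrm E[a'(G-H)b\,\psi]=\mathrm E[(a'H\Sigma Vb-Na'H\Sigma Gb)\psi]-\mathrm E[\mathcal D_{a,b}\psi]. \tag{A.2}$$
*Moreover,*
$$\mathcal D_{a,b}G=-(G\Sigma Ha\,b'V+Vb\,a'H\Sigma G). \tag{A.3}$$

*Proof.* Let $x_k'$ be the $k$th row of $X$ and $e_l$ the $l$th coordinate vector. Then $\partial G/\partial X_{kl}=-G(e_lx_k'+x_ke_l')G$, which gives (A.3).

Integrating by parts in the first factor of $a'HWGb=\sum_k(x_k'Ha)(x_k'Gb)$ gives
$$\mathrm E[a'HWGb\,\psi]=\mathrm E[\{(m-\operatorname{tr}GW)a'H\Sigma Gb-a'H\Sigma Vb\}\psi]+\mathrm E[\mathcal D_{a,b}\psi].$$
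Now use $G-H=H(\nu\Sigma-W)G$. ∎

**Lemma A3.** *Uniformly in $s\in[\lambda_0,s_1]$ and in nonrandom unit vectors $a,b$:*

(1) $a'Gb=\mathrm O_\prec(h)$, $\ a'Vb=\mathrm O_\prec(1/q)$ *and* $hN=\mathrm O_\prec(1/q)$;

(2) $a'(G-H)b=\mathrm O_\prec(hq^{-1/2})$;

(3) *at $s=\lambda_0$,* $\ a'Vb=a'Qb/\rho+\mathrm O_\prec(q^{-5/4})$.

*Proof. Step 1: a first bound on $N$.* In (A.2) take $a=b=e_l$ and $\psi=N^{2k-1}$, sum over $l$, and multiply by $s$. By (A.3), $\sum_l\mathcal D_{e_l,e_l}N=-2s\operatorname{tr}H\Sigma VG$. Hence
$$\mathrm E[BN^{2k}]=\mathrm E[U_1N^{2k-1}]+2(2k-1)\mathrm E[U_2N^{2k-2}], \tag{A.4}$$
where
$$B=1+s\operatorname{tr}H\Sigma G,\qquad U_1=s\operatorname{tr}H\Sigma V,\qquad U_2=s^2\operatorname{tr}H\Sigma VG .$$
The matrix $H\Sigma$ is positive definite, and $0\le sVG\le V\le G\le I/s$. So $0\le U_2\le U_1\le B$ and $1\le B\lesssim p$.

Use $|N|^{2k-1}+2(2k-1)N^{2k-2}\le N^{2k}/2+C_k$ in (A.4). This gives
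$$\mathrm E N^{2k}\le\mathrm E[BN^{2k}]\le2C_k\mathrm EB\lesssim C_kp .$$
As $k$ is arbitrary and $p\le n^K$, we obtain $N=\mathrm O_\prec(1)$.

*Step 2: the bound on $G$.* Let $G^0=(Z'Z+sI)^{-1}$. Since $\Sigma^{1/2}G\Sigma^{1/2}=(Z'Z+s\Sigma^{-1})^{-1}$,
$$K^{-1}G^0\le\Sigma^{1/2}G\Sigma^{1/2}\le KG^0 .$$
Hence $\operatorname{tr}G^0\lesssim\operatorname{tr}H+|N|/s=\mathrm O_\prec(ph)$, because $psh\ge ps/(m+s)\gtrsim1$.

The law of $G^0$ is orthogonally invariant, and the squared coordinates of a uniform unit vector are $\mathrm O_\prec(1/p)$. So $b'G^0b=\mathrm O_\prec(h)$ for every unit vector $b$. Thus $a'Ga=\mathrm O_\prec(h)$, and the Cauchy–Schwarz inequality gives the bound on $a'Gb$.

*Step 3: the bound on $V$.* Let $w$ be the smallest nonzero eigenvalue of $W$. It is at least $K^{-1}$ times the square of the least singular value of $Z$. Since $s_1\lesssim1+(\sqrt p-\sqrt m)^2$, (G1) gives
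$$\Xi:=s_1/(\lambda_0+w)=\mathrm O_\prec(1).$$
For each nonzero eigenvalue $x$ of $W$, we have $1/(x+s)\le\Xi/s_1$ and $x/(x+s)^2\le(1+\Xi)/(x+s_1)$. Therefore
$$V\le(1+\Xi)G_{s_1},\qquad VG\le(\Xi/s_1)V .$$
Step 2 at $s_1$ and Lemma A1 give $a'Vb=\mathrm O_\prec(1/q)$. In particular, $\operatorname{tr}V=\mathrm O_\prec(p/q)$.

*Step 4: the final bound on $N$.* By Step 3, $U_1=\mathrm O_\prec(hq\,s/s_*)$ and $U_2=\mathrm O_\prec(hq\,s^2/s_*^2)$. Since $s\operatorname{tr}G\ge(p-m)_+$, Lemma A1 gives $B\gtrsim hq$. Hölder's inequality in (A.4) now gives
$$\|N\|_{2k}^{2k}\le Cn^\epsilon\left\{(s/s_*)\|N\|_{2k}^{2k-1}+(s/s_*)^2\|N\|_{2k}^{2k-2}\right\}.$$
Hence $N=\mathrm O_\prec(s/s_*)$. As $sh\lesssim q/p=s_*/q$, part (1) follows.

*Step 5: proof of* (2). Let $F=a'(G-H)b$ and take $\psi=F^{2k-1}$ in (A.2). By part (1), the factor multiplying $\psi$ on the right is $\mathrm O_\prec(h/q)$. By (A.3) and part (1), $\mathcal D_{a,b}F=\mathrm O_\prec(h^2/q)$. Thus
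$$\|F\|_{2k}^{2k}\le Cn^\epsilon\left\{(h/q)\|F\|_{2k}^{2k-1}+(h^2/q)\|F\|_{2k}^{2k-2}\right\},$$
which proves (2).

*Step 6: proof of* (3). By polarization we may take $a=b$. Put $f(s)=s\,a'G_sa$ and $\bar f(s)=s\,a'H_sa=\tau_s\,a'R_sa$. Then $f'(s)=a'V_sa$.

Differentiating $s=\tau(m-\operatorname{tr}\Sigma R)$ gives $d\tau/ds=1/\rho$, so $\bar f'(s)=a'Q_sa/\rho_s$. Further, $dQ/d\tau=-2\Sigma R^3$ and $d\rho/d\tau=2\operatorname{tr}\Sigma^2R^3$. By Lemma A1,
$$|\bar f''|\lesssim\rho^{-2}(1+\tau)^{-3}+p\rho^{-3}(1+\tau)^{-5}\lesssim p/q^3=1/(qs_*).$$

Let $\eta=q^{-1/4}s_*$, and consider the difference quotients of $f$ and $\bar f$ over $[\lambda_0,\lambda_0+\eta]$. The quotient of $\bar f$ differs from $\bar f'(\lambda_0)$ by $\mathrm O(q^{-5/4})$. The spectral decomposition of $W$ gives
$$0\le f'(\lambda_0)-\frac{f(\lambda_0+\eta)-f(\lambda_0)}{\eta}\le\frac{\eta f'(\lambda_0)}{\lambda_0+w}=\mathrm O_\prec(q^{-5/4}).$$
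By part (2), $f(s)-\bar f(s)=\mathrm O_\prec(s_*q^{-3/2})$ at both endpoints. So the two quotients differ by $\mathrm O_\prec(q^{-5/4})$, and (3) follows. ∎

From now on $s=\lambda_0$.

**Lemma A4.** *Suppose that $\limsup p/n\le1$, and put $\bar\tau=n^{-1/2}+(p-n)_+/n$. Then $\tau\lesssim\bar\tau\to0$, and*
$$\sum_{i\notin j_*}\theta_i^2\lesssim\bar\tau^2,\qquad q\operatorname{Var}(Y_i)\le1+\mathrm O(\bar\tau)\quad(i\notin j_*).$$
*If $\Sigma$ is spherical, then $q\operatorname{Var}(Y_i)=1+\mathrm O(\bar\tau)$ for $i\notin j_*$. Under* A3, *$\min_{i\in j_*}|\theta_i|\gtrsim1$.*

*Proof.* By Lemma A1, $\tau\lesssim1$. Hence $n\tau\asymp\tilde\nu=\lambda_0/\tau+p-m$, which implies $\tau\lesssim\bar\tau$.

In operator norm, both $R$ and $Q$ equal $\Sigma^{-1}+\mathrm O(\tau)$. Since $R\delta=\beta-\tau R\beta$, the assertions on $\theta_i$ follow. For $i\notin j_*$ we have $(Q\delta)_i=\mathrm O(\tau)$, and so $\operatorname{Var}(Y_i)=\rho^{-1}\{1+\mathrm O(\tau)\}$.

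By (A.1), $\rho=(\nu+\tilde\nu)\{1+\mathrm O(\tau)\}$, and
$$(\nu+\tilde\nu)^2=(p-m)^2+4\lambda_0\operatorname{tr}R=\left\{(p-m)^2+4p^{-1}\operatorname{tr}\Sigma\,\operatorname{tr}\Sigma^{-1}\right\}\{1+\mathrm O(\bar\tau)\}.$$
Now $\operatorname{tr}\Sigma\operatorname{tr}\Sigma^{-1}\ge p^2$, with equality for spherical $\Sigma$. Finally, $(p-m)^2+4p=q^2+\mathrm O(q)$ and $1/q\le\bar\tau$. ∎

### A2. Proof of Theorem 3.1

Write $u=g\delta+\Sigma^{1/2}z$, where $z\sim\mathrm N_p(0,I)$ is independent of $X$. Then $\|u\|^2=\mathrm O_\prec(p)$. For nonrandom $a$ and symmetric $A$,
$$a'u=ga'\delta+\mathrm O_\prec(\|a\|),\qquad u'Au=g^2\delta'A\delta+\operatorname{tr}\Sigma A+\mathrm O_\prec(\|A\|\sqrt p). \tag{A.5}$$
Lemmas A2 and A3 may be applied conditionally on $u$.

*Step 1: an approximate Stein identity.* Let
$$F=Gu-gH\delta=(G-H)u+H\Sigma^{1/2}z,\qquad \sigma_0=h(p/q)^{1/2}.$$
Apply (A.2) with $(a,b)=(e_i,u)$ to the first term of $F_i$, and integrate by parts in $z$ in the second. For smooth $\varphi$ with bounded derivatives, this gives
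$$\mathrm E[F_i\varphi(F)]=\mathrm E[\xi_i\varphi(F)]+\sum_l\mathrm E[\Gamma_{il}\,\partial_l\varphi(F)], \tag{A.6}$$
where
$$\xi=H\Sigma Vu-NH\Sigma Gu,\qquad \Gamma=(1+u'Vu)H\Sigma G+H\Sigma Gu\,u'V .$$
By Lemma A3(1), $\xi_i=\mathrm O_\prec(\sigma_0q^{-1/2})$.

We have $\|Q\|/\rho\lesssim1/q$ and $\operatorname{tr}\Sigma Q=m-\rho$. So Lemma A3 and (A.5) give
$$\begin{aligned}
1+u'Vu&=(m+g^2\delta'Q\delta)/\rho+\mathrm O_\prec(pq^{-5/4}),\\
(H\Sigma G)_{il}&=\nu^{-2}Q_{il}+\mathrm O_\prec(h^2q^{-1/2}),\\
(H\Sigma Gu)_i&=g\nu^{-2}(Q\delta)_i+\mathrm O_\prec(h^2p^{1/2}q^{-1/2}),\\
(Vu)_l&=g(Q\delta)_l/\rho+\mathrm O_\prec(p^{1/2}q^{-5/4}).
\end{aligned}$$
The four main terms are $\mathrm O(p/q)$, $\mathrm O(h^2)$, $\mathrm O(h^2\sqrt p)$ and $\mathrm O(\sqrt p/q)$, respectively. The first is of exact order $m/\rho\asymp p/q$, and $\nu^{-2}Q_{ii}\asymp h^2$. Hence, with $\bar\Gamma=\nu^{-2}\Psi$,
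$$\Gamma_{il}=\bar\Gamma_{il}+\mathrm O_\prec(\sigma_0^2q^{-1/4}),\qquad \bar\Gamma_{ii}\asymp\sigma_0^2 .$$
Since $R_{ii}\asymp\nu h=(1+\tau)^{-1}$, it also follows that
$$\operatorname{Var}(Y_i)\asymp\frac{p/q}{m(1+\tau)}\asymp\frac1q .$$

*Step 2: Gaussian comparison.* Let $\zeta\sim\mathrm N_p(0,\bar\Gamma/\sigma_0^2)$ be independent of the data. Let $A$ be a rectangle with endpoints $a_i,b_i$, not all infinite. Put $\eta=q^{-1/12}$, $L=\eta^{-1}\log2p$, and
$$\varphi(x)=\chi\Big(\frac1{L\eta}\log\sum_i\{e^{L(x_i-b_i)}+e^{L(a_i-x_i)}\}\Big).$$
Here $\chi$ is a fixed smooth nonincreasing function, equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. Then $\varphi=1$ on $A$, and $\varphi=0$ outside the rectangle enlarged by $2\eta$. Direct differentiation gives
$$\sum_i|\partial_i\varphi|\lesssim\eta^{-1},\qquad\sum_{i,l}|\partial_i\partial_l\varphi|\lesssim\eta^{-2}\log2p .$$

Put $x_\alpha=\sqrt\alpha\,F/\sigma_0+\sqrt{1-\alpha}\,\zeta$ for $0\le\alpha\le1$. By (A.6) and integration by parts in $\zeta$,
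$$\frac d{d\alpha}\mathrm E\varphi(x_\alpha)=\frac1{2\sqrt\alpha}\sum_i\mathrm E\Big[\frac{\xi_i}{\sigma_0}\partial_i\varphi(x_\alpha)\Big]+\frac12\sum_{i,l}\mathrm E\Big[\frac{\Gamma_{il}-\bar\Gamma_{il}}{\sigma_0^2}\partial_i\partial_l\varphi(x_\alpha)\Big].$$
Therefore, for every $\epsilon>0$,
$$|\mathrm E\varphi(F/\sigma_0)-\mathrm E\varphi(\zeta)|\le Cn^\epsilon(\eta^{-1}q^{-1/2}+\eta^{-2}q^{-1/4})\le 2Cn^\epsilon q^{-1/12}.$$
Apply this to $A$ and to $A$ shrunk by $3\eta$, and use (G2) and $q\ge2\sqrt n$. We obtain
$$|P(F/\sigma_0\in A)-P(\zeta\in A)|\lesssim n^{-1/25}.$$

Define $r_i^\circ=\nu(Gu)_i/\{R_{ii}(m+g^2\delta'R\delta)\}^{1/2}$. The coordinatewise affine map that sends $F/\sigma_0$ to $r^\circ$ sends $\zeta$ to a copy of $Y$. Hence, over all rectangles,
$$\sup_A|P(r^\circ\in A)-P(Y\in A)|\lesssim n^{-1/25}. \tag{A.7}$$

*Step 3: from $r^\circ$ to $r$.* Let $r_i(x)$ be $r_i$ with $\lambda$ replaced by $x>0$. We have $dG_x/dx=-G_x^2$, $G_x^2\le G_x/x$ and $|r_i(x)|\le1$. The Cauchy–Schwarz inequality then gives $|dr_i(x)/dx|\le2/x$. Thus
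$$|r_i-r_i(\lambda_0)|\le2|\log(\lambda/\lambda_0)|.$$
The ratio $\lambda/\lambda_0$ is an average of $mp$ independent $\chi_1^2$ variables with comparable weights. So it equals $1+\mathrm O_\prec((np)^{-1/2})$.

By Lemma A3(2), (A.5) and (A.1),
$$G_{ii}=\nu^{-1}R_{ii}\{1+\mathrm O_\prec(q^{-1/2})\},$$
$$m/n+u'Gu=\nu^{-1}(m+g^2\delta'R\delta)\{1+\mathrm O_\prec(q^{-1/2})\}.$$
In the second formula we used $m/\nu\asymp ph$ and $1/n\lesssim h$.

Fix $\epsilon\in(0,1)$ and put $\alpha_n=n^{\epsilon/20}q^{-1/2}\le n^{-1/5}$. By Markov's inequality, with probability $1-\mathrm O(n^{-1})$,
$$|r_i-r_i^\circ|\le\alpha_n(|r_i^\circ|+n^{-1/2})\qquad(i=1,\dots,p). \tag{A.8}$$
Part (2) follows from (A.7) and (A.8), with $\ell_i=1+2\sqrt q\,|r_i^\circ-\theta_i|$.

For part (1), note that $t\le n^{-\epsilon/2}$. Put $\eta'=3\alpha_n(t+n^{-1/2})\le6q^{-1/2}n^{-\epsilon/4}$. On the event (A.8), $r_i$ and $r_i^\circ$ lie on the same side of $t$ whenever $|r_i^\circ-t|\ge\eta'$, and likewise for $-t$.

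The event $\mathrm{TC}_d\subseteq j$ says that $r$ lies in one rectangle. The event $\mathrm{TC}_d=j$ says that $r$ lies in one of at most $2^K$ disjoint rectangles. All their finite endpoints are $\pm t$. Apply (A.7) to each rectangle enlarged and shrunk by $\eta'$, and then use (G2). The total error is $\mathrm O(n^{-1/25}+n^{-\epsilon/4}\sqrt{\log n})$. ∎

### A3. Proof of Theorem 3.2

Consider (3.1) with any fixed $M>0$. Assumptions A2 and A3 hold for a suitable $K$, and $\Delta^2=1$. By (2.2), $m\ge(p-2)M/(M+\tau)$, so
$$\tau\ge M(p-n)/m. \tag{A.9}$$
With $J=\tau^2+6\tau+1$, we have
$$(R\delta)_1=\frac{1+\tau}J,\quad(R\delta)_2=\frac{2\tau}J,\quad R_{11}=\frac{5+\tau}J,\quad R_{22}=\frac{1+\tau}J. \tag{A.10}$$
If $M=3/\epsilon$ and $p/n\ge1+\epsilon$, then $\tau\ge3$. Hence
$$\frac{\theta_2}{\theta_1}=\frac{2\tau}{1+\tau}\left(\frac{5+\tau}{1+\tau}\right)^{1/2}\ge\frac32 .$$
Also $q\theta_1^2\asymp q/(1+\tau)\asymp n$. By Theorem 3.1(2), $r_1/\theta_1$ and $r_2/\theta_2$ tend to 1 in probability. When $|r_2|>|r_1|$, no threshold in (2.1) selects $\{1\}$. ∎

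### A4. Proofs of Theorem 3.3 and Corollary 3.1

Put $x^2=qd/n$.

*Sufficiency.* By B1 and B3, $\limsup p/n\le1$, so Lemma A4 applies. By B1, $t^2\sim d/n\to0$. By B2, $t^2\gtrsim(\log n)/q\gtrsim(\log n)/n$. Together with B3, this gives $\bar\tau=\mathrm o(t)$.

Since $\min_{i\in j_*}|\theta_i|\gtrsim1$, Theorem 3.1(2) gives $P(j_*\subseteq\mathrm{TC}_d)\to1$. It remains to show that $P(\mathrm{TC}_d\subseteq j_*)\to1$. Passing to subsequences, we need only consider two cases.

If $x^2/\log n\to\infty$, then Theorem 3.1(2) and Lemma A4 give $\max_{i\notin j_*}|r_i|=\mathrm o_P(t)$, as required.

If $x^2\asymp\log n$, then $d=\mathrm O(\sqrt n\log n)$, and Theorem 3.1(1) applies. Both $\bar\tau$ and $d/n$ are $\mathrm O(n^{-1/5})$. So by Lemma A4, $t/\sqrt{\operatorname{Var}Y_i}\ge x-1/x$ for $i\notin j_*$. Put $b_i=|\theta_i|/\sqrt{\operatorname{Var}Y_i}$. Then
$$\sum_{i\notin j_*}b_i^2\lesssim q\bar\tau^2=\mathrm o(x^2).$$
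Hence $\max_{i\notin j_*}b_i=\mathrm o(x)$, and only $\mathrm o(x^4)$ of these $b_i$ exceed $1/x$. Therefore
$$\sum_{i\notin j_*}P(|Y_i|>t)\le2p\bar\Phi(x-2/x)+\mathrm o(x^4)\bar\Phi(x/2).$$
The second term tends to zero. The first is of order
$$nx^{-1}e^{-x^2/2}\asymp\exp\{-(x^2-2\log n+\log\log n)/2\},$$
which tends to zero by B2.

*Necessity.* Suppose that $\mathrm{TC}_d$ is universally consistent. Theorem 3.2, applied along subsequences, shows that $\limsup p/n\le1$. So Lemma A4 is available.

(i) Suppose that $d/n\ge\epsilon$ along a subsequence. Take $\Sigma=I$ and $\delta=\alpha e_1$, with $\alpha=(1-e^{-\epsilon})^{1/2}/2$. Then $\theta_1\le\alpha\le t/2$. By Theorem 3.1(2), the first variable is omitted with probability tending to one. Hence B1 holds.

(ii) Suppose that $x$ is bounded along a subsequence. Take $\Sigma=I$ and $\delta=e_1$. Then $d=\mathrm O(\sqrt n)$, and $P(|Y_2|>t)$ is bounded away from zero. By Theorem 3.1(1), this contradicts consistency. Hence $x\to\infty$, and so $q^{-1/2}=\mathrm o(t)$.

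(iii) Suppose that $(p-n)_+^2\ge\epsilon nd$ along a subsequence, and take (3.1). For each fixed $M$ we have $\tau\to0$. By (A.10),
$$\theta_2\sim2\tau g/(m+g^2)^{1/2}.$$
Thus $\theta_2\ge c_1\tau$ for large $n$, where $c_1>0$ does not depend on $M$. By (A.9) and $t^2\le d/n$, we get $\theta_2\ge c_1M\sqrt\epsilon\,t$. Choose $M$ so that this is at least $2t$. By (ii) and Theorem 3.1(2), the second variable is selected with probability tending to one. Hence B3 holds.

(iv) Suppose that $x^2\le2\log n-\log\log n+C$ along a subsequence. Then $d=\mathrm O(\sqrt n\log n)$, and B3 gives $\bar\tau=\mathrm O(n^{-1/5})$. Take $\Sigma=I$ and $\delta=e_1$. The variables $Y_2,\dots,Y_p$ are independent and centered, and by Lemma A4, $t^2/\operatorname{Var}Y_2\le x^2+\mathrm o(1)$. So $pP(|Y_2|>t)$ is bounded away from zero, and $P(\max_{i\ge2}|Y_i|\le t)$ is bounded away from one. By Theorem 3.1(1), this contradicts consistency. Hence B2 holds. ∎

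For Corollary 3.1, substitute each $d$ into B1–B3 and use
$$\max(|p-n|,2\sqrt n)\le q\le|p-n|+2\sqrt n .$$
In (1) and (4), note also that B1 and B3 force $p\le n+\mathrm o(n)$, and hence $q\le n+\mathrm o(n)$. ∎

### A5. Proofs of Theorem 4.1 and Corollary 4.1

The statistics $r_i$ are invariant under a common rescaling of the variables, so we take $\sigma=1$. Equation (2.2) becomes $m-\lambda_0/\tau=p/(1+\tau)$, which gives $\tau\ge p/m-1\ge\epsilon$. Up to factors $1+\mathrm O(1/n)$, we therefore have $1+\tau=c$ and $\rho=n(1-1/c)$. Up to such factors, also
$$n\theta_i^2=\frac{g^2\delta_i^2}{c+\kappa}\quad(i\in j_*),\qquad n\operatorname{Var}(Y_i)=v(c,\kappa)\quad(i\notin j_*).$$
The $Y_i$ with $i\notin j_*$ are independent and centered.

For $i\in j_*$ we have $q\theta_i^2\asymp n$, so $r_i/\theta_i\to1$ in probability. Since $nt^2\sim d$, the probability $P(j_*\subseteq\mathrm{TC}_d)$ tends to 0 if $\liminf d/\gamma>1$, and to 1 if $\limsup d/\gamma<1$.

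Put $x^2=d/v(c,\kappa)$. By Theorem 3.1(1),
$$P(\mathrm{TC}_d\subseteq j_*)=\{1-2\bar\Phi(x')\}^{p-p_*}+\mathrm o(1),\qquad x'^2=x^2\{1+\mathrm O(n^{-\epsilon})\}.$$
This probability and $\exp\{-2p\bar\Phi(x)\}$ both tend to 0 when $x^2\le\log p$, and both tend to 1 when $x^2\ge3\log p$. In the remaining range $x'^2=x^2+\mathrm o(1)$, so their difference tends to zero. The last assertion of Theorem 4.1 follows from $\bar\Phi(x)\asymp x^{-1}e^{-x^2/2}$ for $x\ge1$. ∎

We turn to Corollary 4.1. For $c>1$,
$$\frac{\partial\log v}{\partial c}=\frac{2c}{c^2+\kappa}-\frac1c-\frac1{c-1}-\frac1{c+\kappa}<0 .$$
Also $v(2,\kappa)>1/2>v(3,\kappa)$ for $\kappa>0$, and $\kappa_\infty>0$ by A1–A3. So $c_*$ is unique and lies in $(2,3)$.

Part (1) with $c_\infty>1$ now follows from Theorem 4.1. If $c_\infty\le1$, Lemma A4 gives $t^2/\operatorname{Var}Y_i\le\{1+\mathrm o(1)\}\log n$ for $i\notin j_*$. These $Y_i$ are independent, so the probability tends to zero by Theorem 3.1(1).

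For the remaining parts, recall that $\gamma\asymp n^2/p$ and $1/v\ge c-1$. In (2), $(c-1)\log n-2\log p\ge-2\log3$ for $c\ge3$, so the condition of Theorem 4.1 holds. In (3), $d/v\ge\epsilon\sqrt n$, and $d/\gamma\asymp p/n^{3/2}$.

In (4), $1/v=c+\mathrm O(1)$, and the condition of Theorem 4.1 becomes
$$c-\log c-\log n+\tfrac12\log\log n\to\infty .$$
The left side is increasing in $c>1$. It equals $y+\mathrm o(1)$ at $c=\log n+\frac12\log\log n+y$ for bounded $y$. This proves (4). ∎
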